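# DCM Bandits with Arbitrary Users: The Optimal Ratio from Clicks Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of a search engine may click on several results, and the engine is never told whether any of them was satisfactory. DCM bandits maximize this hidden satisfaction when users are i.i.d. and items attract them independently. We remove both assumptions. For arbitrary users, the largest fraction of the optimal satisfaction that can be learned efficiently is $(1-\mathrm e^{-\gamma})/\gamma$, where $\gamma$ is the largest termination probability. Our algorithm `dcmSort` attains this ratio with $\tilde O(\sqrt n)$ regret in $n$ steps. It needs only the order of the termination probabilities, whose values may be unidentifiable. A better ratio would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. When all termination probabilities equal a known $\gamma<1$, a second algorithm has regret $\tilde O(\sqrt{\gamma Ln}/(1-\gamma))$ for $L$ items and any list length. Multiple clicks therefore allow a learner to exceed the ratio $1-1/\mathrm e$ of ranked bandits with no assumption on what users like.

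## 1. Introduction

Online learning to rank has developed along two lines. Ranked bandits (Radlinski et al., 2008) allow arbitrary users, but they reward the first click and guarantee a $1-1/\mathrm e$ fraction of the optimum. Model-based methods (Kveton et al., 2015) aim at the exact optimum, but they assume that items attract users independently. Katariya et al. (2016) brought the second approach to the *dependent click model (DCM)*, where a user may click many times and satisfaction is hidden. They observed that under independence, the best list depends only on the order of the termination probabilities, so that their values need not be learned.

Independence fails whenever a query has several meanings or two pages have similar content. In this work, we ask how much hidden satisfaction can be secured without it. The observation of Katariya et al. is then false: given only the order, no algorithm can learn the best list. Our main result is that the order nevertheless suffices to reach the best ratio that a polynomial-time algorithm could guarantee if it knew all users and all termination probabilities in advance.

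We make three contributions. First, we propose `dcmSort`, which attains the ratio $(1-\mathrm e^{-\gamma})/\gamma$ for all termination probabilities with a given order, without knowing $\gamma$. This ratio is $0.63$ at $\gamma=1$, $0.79$ at $\gamma=0.5$, and $0.91$ at $\gamma=0.2$. Second, we propose `dcmSample` for equal and known termination probabilities. When $\gamma$ is bounded away from one, it attains $1-\varepsilon$ times this ratio at an additive cost of $\tilde O(\gamma L/\varepsilon)$. Third, we show that the ratio cannot be improved efficiently, that a cost of order $\gamma L$ is unavoidable, and that the order must be known.

We write $[n]=\{1,\dots,n\}$ and denote by $\Pi_K(E)$ the set of lists of $K$ distinct elements of $E$. The notation $\tilde O$ hides logarithmic factors, and $0^0=1$.

## 2. Background

Let $E=[L]$ be a ground set of items and let $2\le K<L$. A *user* is a vector $w\in\{0,1\}^E$, and $W=\{e:w(e)=1\}$ is the set of items that attract this user. In the DCM (Guo et al., 2009), the user scans a list $A=(a_1,\dots,a_K)\in\Pi_K(E)$ from the top and clicks on every attractive item that is examined. After a click at position $k$, the user leaves satisfied with *termination probability* $v(k)$, and otherwise continues. The probability of satisfaction is
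$$f(A,w,v)=1-\prod_{k=1}^K\bigl(1-v(k)w(a_k)\bigr).$$

Let $\gamma=\max_k v(k)>0$ and define
$$\alpha(\gamma)=\frac{1-\mathrm e^{-\gamma}}{\gamma},\qquad F(u)=1-\Bigl(1-\frac uK\Bigr)^K,\qquad \alpha_K(\gamma)=\frac{F(\gamma)}{\gamma}.$$

When $v\equiv\gamma$, maximizing the average of $f$ over a given finite set of users is a concave coverage problem. Barman et al. (2021) approximate it within $\alpha(\gamma)$. They also prove that any larger constant factor is NP-hard to achieve (their Theorem 4 and Proposition B.2). The case $\gamma=1$ is due to Feige (1998).

## 3. Adversarial DCM Bandits

We define our problem in Section 3.1 and explain its difficulty in Section 3.2. Our algorithms are in Sections 3.3 and 3.4.

### 3.1 Setting

An arbitrary sequence of users $w_1,\dots,w_n$ and a vector $v\in[0,1]^K$ are fixed in advance. The agent knows $n$ and a permutation $\pi$ such that $v(\pi(1))\ge\dots\ge v(\pi(K))$. At time $t$, it recommends a list $A_t$ to user $w_t$ and observes only the clicks $c_t\in\{0,1\}^K$. Let
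$$\mathrm{OPT}=\max_{A\in\Pi_K(E)}\sum_{t=1}^n f(A,w_t,v),\qquad \mathrm{ALG}=\mathbb E\sum_{t=1}^n f(A_t,w_t,v),$$
and let $A^*$ attain the maximum. The *regret at ratio* $\rho$ is $R_\rho(n)=\rho\,\mathrm{OPT}-\mathrm{ALG}$. By conditioning, our upper bounds also cover random users with any correlations across items and time. Throughout, $\ell=\log(16K^3n^2)$.

### 3.2 Learning Without Independence

Ranking items by their attraction can be very poor. Suppose that a $2/(K+2)$ fraction of users like all of the items $1,\dots,K$. Suppose also that each of $K$ further items is the only item liked by a $1/(K+2)$ fraction of users. Then the $K$ most attractive items earn at most $2/(\gamma K)$ of the optimum.

Our algorithms instead give more weight to poorly served users. For a random list $A$ and a fixed user $w$, let
$$q=\mathbb E\prod_{k<K}\bigl(1-v(k)w(a_k)\bigr)\tag{1}$$
be the probability that the user reaches the last position. We credit item $e$ with the *gain* $q\,w(e)$, and show that a low regret on these linear gains yields the optimal ratio.

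The weight $q$ must be the same for all items. Click rates do not have this property, because the click rate of an item is never discounted by its own chance of satisfying the user. The correction depends on $v$, which cannot always be estimated. The value $v(K)$ never affects the clicks, and if every user likes a single item, then no entry of $v$ does.

`dcmSort` gets around this in three ways. Its lists have a low linear regret for all $v$ with the given order at once. Its gains do not involve $v(K)$. Finally, it underestimates the other entries of $v$. We show that underestimation is harmful only on users whose clicks help to correct it.

### 3.3 `dcmSample` Algorithm

In this section, $v\equiv\gamma$ is known. Let $x\in(0,1)^E$ sum to $K$, and put $\omega(e)=x(e)/(1-x(e))$ and $\omega^B=\prod_{e\in B}\omega(e)$. The design of Sampford (1967) draws a pair $(B,i)$, where $|B|=K-1$ and $i\notin B$, with probability proportional to $x(i)\omega^B$. This takes $O(KL)$ operations by dynamic programming. For $S=B\cup\{i\}$ and $j\in S$, let
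$$\sigma_S=\sum_{e\in S}(1-x(e)),\qquad \beta_S(j)=\frac{1-x(j)}{\sigma_S}.$$

We recommend $S$ in a uniformly random order $(a_1,\dots,a_K)$ and estimate the gains of the last $m$ items. Let
$$\kappa=\min\{K,\ 45\ell/(1-\gamma)^2\}.$$
If $\kappa=K$, then $m=1$. Otherwise, $m=1+\lfloor(1-\gamma)(K-1)/\ell\rfloor$.

Given the clicks $c$, let $U_K=1$, and let $U_k=1-\frac{\gamma}{1-\gamma}\sum_{l>k}c(l)$ for $K-m<k<K$. For $k>K-m$ and $e=a_k$, define
$$Z_k=c(k)\Bigl[(1-\gamma x(e))U_k+\gamma x(e)\sum_{l=1}^K\beta_S(a_l)\,c(l)\,U_{\max\{k,l\}}\Bigr],\qquad \hat g(e)=\frac{K Z_k}{m\,x(e)}.\tag{2}$$
For all other items, $\hat g(e)=0$.

> **Algorithm 1: `dcmSample`**, with parameter $\varepsilon\in(0,1/2]$.
>
> Set $\eta=\varepsilon K/(2\kappa L)$ and $p_1\equiv K/L$. For $t=1,\dots,n$:
>
> 1. Let $x_t=(1-\varepsilon)p_t+\varepsilon K/L$.
> 2. Draw $S$ from Sampford's design for $x_t$ and recommend it in a uniformly random order.
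> 3. Compute $\hat g_t$ by (2).
> 4. Set $p_{t+1}(e)=\min\{1,\ \nu\, p_t(e)\exp(\eta\hat g_t(e))\}$, where $\nu$ makes the entries sum to $K$.

### 3.4 `dcmSort` Algorithm

Now only $\pi$ is known. A *sorting network* has $L$ wires and $D$ layers of disjoint comparators. If every comparator sends the larger of its two inputs to its upper wire, then any $L$ numbers leave on wires $1,\dots,L$ in decreasing order. We take the wiring of Batcher (1968), where $D=O(\log^2L)$, and turn each comparator into a learner. It has a *keep* weight and an *exchange* weight, both initially one. Its exchange probability $\theta$ is the exchange weight divided by their sum.

To *draw a list*, we put item $e$ on wire $e$ and let the comparators exchange their inputs independently with these probabilities. The item on output wire $i\le K$ goes to position $\pi(i)$.

To *update the network* with $G\in[0,1]^E$, we put $G(e)$ on wire $e$. A comparator with upper input $z$ and lower input $z'$ outputs $(1-\theta)z+\theta z'$ on its upper wire and $\theta z+(1-\theta)z'$ on its lower wire. It then multiplies its keep weight by $1+\eta z$ and its exchange weight by $1+\eta z'$.

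The algorithm also records statistics $X_t(k,j)$ and $Y_t(k,j)$ for $k<K$ and $j\le K$. Let $T_t(k,j)=\sum_{s\le t}|X_s(k,j)|$. The estimate $\hat v_t(k)$ is the smallest $z\in[0,1]$ such that
$$\Bigl|\sum_{s<t}\bigl(X_s(k,j)-zY_s(k,j)\bigr)\Bigr|\le3\sqrt{\ell\,(T_{t-1}(k,j)+\ell)}\quad\text{for all }j\in[K],\tag{3}$$
and it is zero if there is no such $z$.

> **Algorithm 2: `dcmSort`**, with parameter $\varepsilon\in(0,1/2]$.
>
> Set $\eta=\varepsilon/D$. At time $t$, set $G_t$, $X_t$ and $Y_t$ to zero, draw a list $A$, and take one of three actions.
>
> - *Exploitation*, with probability $1-2\varepsilon$. Recommend $A$.
> - *Item test*, with probability $\varepsilon$. Retain each $a_k$ with $k<K$ independently with probability $\hat v_t(k)$. Draw $e\in E$ uniformly. If $e$ is retained, recommend $A$. Otherwise, recommend any list that starts with the retained items followed by $e$, and set $G_t(e)=1$ if the first click is on $e$.
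> - *Position test*, with probability $\varepsilon$. Draw $(k,j)\in[K-1]\times[K]$ uniformly and draw an independent list $A'$. Let $b=a'_j$. If $b=a_k$, recommend $A$. Otherwise, put $b$ at position $k+1$ of $A$, exchanging it with $a_{k+1}$ if it is already in $A$, and toss a fair coin.
>   - On heads, exchange positions $k$ and $k+1$, recommend the result, and set $X_t(k,j)=Y_t(k,j)=c_t(k)$.
>   - On tails, recommend the list without this last exchange, and set $X_t(k,j)=-c_t(k+1)$ and $Y_t(k,j)=-(1-c_t(k))c_t(k+1)$.
>
> Then update the network with $G_t$.

One step takes $O(LD+K^2)$ operations.

## 4. Analysis

We bound the regret of `dcmSample` in Section 4.1 and that of `dcmSort` in Section 4.2. Lower bounds follow in Section 4.3. The lemmas are proved in Appendix A.

Fix a user $w$ and a random list $A$. Besides $q$ in (1), define
$$y(e)=\sum_{k=1}^Kv(k)\,\mathbb P(a_k=e),\qquad \lambda=\langle w,y\rangle,\qquad \phi=\mathbb Ef(A,w,v).$$
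We call $A$ *diverse* if, for every $w$,
$$q\le\Bigl(1-\frac1{K-1}\sum_{k<K}v(k)\,\mathbb Ew(a_k)\Bigr)^{K-1},\tag{4}$$
$$\mathbb E\Bigl[w(a_K)\prod_{k<K}\bigl(1-v(k)w(a_k)\bigr)\Bigr]\ge q\,\mathbb Ew(a_K).\tag{5}$$
Both upper bounds rest on the following reduction to linear gains.

**Proposition 1.** *If $A$ is diverse, then $\phi+q(u-\lambda)\ge F(u)$ for all $u\in[0,K]$.*

*Proof.* By (5), $\phi\ge1-q+q\,v(K)\mathbb Ew(a_K)$. Let $r=q^{1/(K-1)}$. By (4), $\sum_{k<K}v(k)\mathbb Ew(a_k)\le(K-1)(1-r)$. The terms with $v(K)$ cancel, and
$$1-\phi-q(u-\lambda)\le r^{K-1}\bigl(K-u-(K-1)r\bigr)\le(1-u/K)^K.$$
The last step is trivial if the second factor is negative, and is the AM–GM inequality otherwise. ∎

Let $u_t=\sum_kv(k)w_t(a^*_k)$. The next lemma relates $F$ to our benchmark.

**Lemma 1.** *For $s\in[0,1]$, we have $\sum_tF(su_t)\ge s\,\alpha_K(\gamma)\,\mathrm{OPT}$. Moreover, $\alpha(\gamma)+\gamma/(8K)\le\alpha_K(\gamma)\le1$.*

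Below, $\mathbb E_t$ is the expectation given everything before time $t$. The quantities $q_t,y_t,\lambda_t,\phi_t$ are computed under $\mathbb E_t$ for user $w_t$.

### 4.1 Equal Termination Probabilities

Here these quantities refer to the *Sampford list*, which consists of $B$ in any order followed by $i$. The recommended list is a reordering of it and has the same expected reward.

**Lemma 2.** *In Sampford's design, $\mathbb P(e\in S)=x(e)$. For any item $e$ and any function $h$,*
$$\mathbb Eh(B)=\mathbb E\Bigl[(1-x(e))\,h(S\setminus\{e\})+x(e)\sum_{j\in S}\beta_S(j)\,h(S\setminus\{j\})\ \Big|\ e\in S\Bigr].\tag{6}$$
*If $v\equiv\gamma$, then the Sampford list is diverse.*

Identity (6) undoes the conditioning on $e$ being shown. This lets one session estimate $m$ gains with a common weight.

**Lemma 3.** *For every $e$, we have $\mathbb E_t\hat g_t(e)=q_tw_t(e)$, $\eta\hat g_t(e)\le1$, and*
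$$x_t(e)\,\mathbb E_t\hat g_t(e)^2\le\kappa\,\bigl(q_tw_t(e)+1/n\bigr).$$

**Theorem 1.** *Let $v\equiv\gamma$. For every sequence of users, `dcmSample` satisfies*
$$\mathrm{ALG}\ge(1-2\varepsilon)\,\alpha_K(\gamma)\,\mathrm{OPT}-\frac{3\gamma\kappa L\log L}{\varepsilon}.$$
*For $\varepsilon=\min\{1/2,\sqrt{\gamma\kappa L\log (L)/n}\}$, we have $R_{\alpha_K(\gamma)}(n)\le5\sqrt{\gamma\kappa Ln\log L}$.*

*Proof.* Let $\Gamma(e)=\mathbb E\sum_tq_tw_t(e)$. Let $p^*$ be the indicator of $K$ items with the largest $\Gamma(e)$, and let $\Gamma^*=\langle \Gamma,p^*\rangle$.

Let $d$ be the unnormalized relative entropy and $p'(e)=p_t(e)\exp(\eta\hat g_t(e))$. Then
$$\eta\langle\hat g_t,p^*-p_t\rangle=d(p^*,p_t)-d(p^*,p')+d(p_t,p').$$
The vector $p_{t+1}$ is the $d$-projection of $p'$ onto $\{p\in[0,1]^E:\sum_ep(e)=K\}$, so $d(p^*,p')\ge d(p^*,p_{t+1})$. Since $\exp(z)\le1+z+z^2$ for $z\le1$, we have $d(p_t,p')\le\eta^2\sum_ep_t(e)\hat g_t(e)^2$.

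We sum over $t$, and use Lemma 3 and $p_t\le2x_t$, to get
$$\Gamma^*-\mathbb E\sum_tq_t\langle w_t,p_t\rangle\le\frac{K\log L}\eta+2\eta\kappa\Bigl(\sum_e\Gamma(e)+L\Bigr)\le\frac{3\kappa L\log L}\varepsilon+\varepsilon \Gamma^*.$$
The last step uses $\sum_e\Gamma(e)\le(L/K)\Gamma^*$.

Now $\lambda_t=\gamma\langle w_t,x_t\rangle\ge(1-\varepsilon)\gamma\langle w_t,p_t\rangle$ and $\gamma \Gamma^*\ge\mathbb E\sum_tq_tu_t$. Therefore,
$$\mathbb E\sum_tq_t\bigl((1-2\varepsilon)u_t-\lambda_t\bigr)\le\frac{3\gamma\kappa L\log L}\varepsilon.$$
Proposition 1 with $u=(1-2\varepsilon)u_t$ and Lemma 1 give the first claim. The second follows from $\mathrm{OPT}\le n$, and is trivial when $\varepsilon=1/2$. ∎

### 4.2 General Upper Bound

Now $q_t,y_t,\lambda_t,\phi_t$ refer to the list drawn from the network. The network has a low linear regret for all $v$ with order $\pi$ simultaneously.

**Lemma 4.** *For any $G_1,\dots,G_n\in[0,1]^E$,*
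$$\sum_t\langle G_t,y_t\rangle\ge(1-\varepsilon)\sum_t\sum_kv(k)G_t(a^*_k)-\frac{\|v\|_1D^2}\varepsilon.$$

Let $\hat q_t$ be (1) with $\hat v_t$ in place of $v$. Let
$$\zeta_t=\lambda_t-\max_ew_t(e)y_t(e),\qquad H_t=\zeta_t(\hat q_t-q_t).$$
Thus $\zeta_t$ measures the exposure of the user to attractive items other than the most exposed one. An error in $\hat q_t$ matters only when $\zeta_t$ is large.

**Lemma 5.** *Suppose that $\hat v_t(k)\le v(k)$ for all $k<K$. Then for all $u\in[0,K]$ and $\tau\in(0,1/2]$,*
$$F(u)-\phi_t-\hat q_t(u-\lambda_t)\le2\tau\phi_t+(1+\gamma/\tau)H_t.$$

Users with a large $H_t$ make the position tests informative. So the sum of $H_t$ is small even if $\hat v_t$ never approaches $v$. Let $\Phi=\mathbb E\sum_t\phi_t$.

**Lemma 6.** *There is an event $\mathcal E$ of probability at least $1-1/(2Kn)$ on which $\hat v_t(k)\le v(k)$ for all $t$ and $k<K$, and*
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_tH_t\Bigr]\le24K^3\ell^{3/2}\sqrt{\gamma\Phi/\varepsilon}+24K^4\ell^2/\varepsilon.$$

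We can now prove our main result.

**Theorem 2.** *For every $v$ with order $\pi$ and every sequence of users, `dcmSort` satisfies*
$$\mathrm{ALG}\ge(1-6\varepsilon)\,\alpha_K(\gamma)\,\mathrm{OPT}-\frac{\|v\|_1LD^2}{\varepsilon^2}-O\Bigl(\frac{K^6\ell^3}{\varepsilon^4}\Bigr).$$
*For $\varepsilon=\min\{1/2,(LD^2/(Kn))^{1/4}\}$, which does not depend on $v$,*
$$R_{\alpha(\gamma)}(n)=O\bigl(D\sqrt{K^3Ln}+K^9\ell^3n^{1/4}\bigr).$$

*Proof.* In an item test of $e$, we have $G_t(e)=1$ exactly when $e$ is attractive and no retained item is. This remains true when $e$ is retained, because both statements are then false. So $\mathbb E_tG_t(e)=(\varepsilon/L)\hat q_tw_t(e)$, and Lemma 4 gives
$$\mathbb E\sum_t\hat q_t\bigl((1-\varepsilon)u_t-\lambda_t\bigr)\le\frac{\|v\|_1LD^2}{\varepsilon^2}.$$

Fix $\tau\in(0,1/2]$. On $\mathcal E$, we apply Lemma 5 with $u=(1-\varepsilon)u_t$. The left-hand side of that lemma never exceeds $2K$, so the complement of $\mathcal E$ contributes at most one to its expected sum. By Lemma 1,
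$$(1-\varepsilon)\alpha_K(\gamma)\mathrm{OPT}\le(1+2\tau)\Phi+\frac{\|v\|_1LD^2}{\varepsilon^2}+\Bigl(1+\frac\gamma\tau\Bigr)\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_tH_t\Bigr]+1.$$
Next we apply Lemma 6, the inequality $z\sqrt\Phi\le\tau\Phi+z^2/(4\tau)$, and $\mathrm{ALG}\ge(1-2\varepsilon)\Phi$. The result is
$$\mathrm{ALG}\ge(1-3\varepsilon-3\tau)\,\alpha_K(\gamma)\mathrm{OPT}-\frac{\|v\|_1LD^2}{\varepsilon^2}-170\Bigl(1+\frac\gamma\tau\Bigr)^3\frac{K^6\ell^3}\varepsilon.$$
The first claim is the case $\tau=\varepsilon$.

For the second claim, let $\tau=\gamma/(48K)$. By Lemma 1, the coefficient of $\mathrm{OPT}$ is at least $\alpha(\gamma)+\gamma/(16K)-3\varepsilon$. Since $\mathrm{OPT}\le\gamma Kn$, we have $(3\varepsilon-\gamma/(16K))\,\mathrm{OPT}\le36K^2\varepsilon^2n$ for every $\gamma$. Hence
$$R_{\alpha(\gamma)}(n)\le36K^2\varepsilon^2n+\frac{KLD^2}{\varepsilon^2}+O\Bigl(\frac{K^9\ell^3}\varepsilon\Bigr).$$
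If $\varepsilon<1/2$, we substitute its value. Otherwise, $R_{\alpha(\gamma)}(n)\le n\le4D\sqrt{Ln}$. ∎

### 4.3 Lower Bounds

**Theorem 3.**

*(a) Fix a rational $\gamma\in(0,1]$, a ratio $\rho>\alpha(\gamma)$, and $c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees $R_\rho(n)\le\mathrm{poly}(L)\,n^{1-c}$ for all $K$, $L$ and $n$, even if it knows that $v\equiv\gamma$.*

*(b) Let $v\equiv\gamma$, $\rho\in(0,1]$, and $n\ge L\ge2K/\rho$. Every algorithm has $R_\rho(n)\ge\rho^2\gamma L/8$ on some sequence of users.*

*(c) Every algorithm that is not given $\pi$ has $\mathrm{ALG}\le\mathrm{OPT}/K$ on some problem with $\mathrm{OPT}=\gamma n$.*

*(d) Every algorithm that is given only $\pi$ has $R_1(n)\ge n/12$ on some problem with $K=2$ and $L=3$.*

*Proof.* (a) Take an instance of the offline problem in Section 2 and delete the users who like nothing. Its optimal average value $f^*$ is at least $\gamma/L$. Choose $\delta>0$ with $\rho-2\delta>\alpha(\gamma)$, and simulate the algorithm on $n$ users drawn independently and uniformly from the instance.

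We have $\mathbb E\,\mathrm{OPT}\ge nf^*$. So for a polynomially large $n$, the list recommended at a uniformly random time has expected value at least $(\rho-\delta)f^*$. Its value never exceeds $f^*$, and hence is at least $(\rho-2\delta)f^*$ with probability at least $\delta$. Repeating and keeping the best list solves an NP-hard approximation problem.

(b) Let $M=\lfloor\rho L/(2K)\rfloor\ge\rho L/(4K)$. The first $KM$ users form $K$ blocks of length $M$, and the later users like nothing. The users in block $i$ like only item $s_i$, where $s_1,\dots,s_K$ are independent and uniform. Then $\mathrm{OPT}=\gamma KM$.

There is no click in block $i$ until $s_i$ is shown. The lists that would be shown in the absence of clicks are independent of $s_i$ and contain at most $KM\le\rho L/2$ items. So $s_i$ is shown in its block with probability at most $\rho/2$. The expected regret is at least $\rho\gamma KM/2\ge\rho^2\gamma L/8$.

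(c) Let all users like only item 1. Let $v$ equal $\gamma$ at one position and zero elsewhere. The clicks do not depend on this position. We choose it to be the one where item 1 is shown least often in expectation.

(d) Draw the users independently. Let $W$ be $\{1,2\}$ or $\{1,3\}$ with probability $1/3$ each, and $\{2\}$ or $\{3\}$ with probability $1/6$ each. The vectors $v=(1,0)$ and $v=(1,1)$ agree with the same order and produce the same clicks. Under the first, every list that does not start with item 1 loses $1/6$. Under the second, every list that starts with item 1 loses $1/6$ against $(2,3)$. So the two expected regrets sum to at least $n/6$. ∎

### 4.4 Discussion

Theorems 2 and 3(a) determine the best ratio for efficient learning over all problems with termination probabilities at most $\gamma$. It equals the offline ratio. Adversarial users, hidden rewards, and unknown termination probabilities affect only the additive term. By Theorem 3(c), the order cannot be dropped. By Theorem 3(d), some approximation is necessary even with unlimited computation.

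When $\gamma$ is bounded away from one, the additive term in Theorem 1 is $\tilde O(\gamma L/\varepsilon)$. For constant $\varepsilon$ and $L$ larger than a constant multiple of $K$, Theorem 3(b) shows that this is optimal up to logarithmic factors. For comparison, the lower bound of Katariya et al. (2016) for independent items, with attraction $1/K$ and gap $\varepsilon/K$, is of order $\gamma(L-K)\log (n)/\varepsilon$.

We do not claim that the additive terms in Theorem 2 are optimal. Its $\sqrt n$ bound spends the difference between $\alpha_K$ and $\alpha$ on exploration. The cost of learning $v$ is a large polynomial in $K$, although it does not depend on $L$.

## 5. Related Work

The closest work is that of Katariya et al. (2016), from which we take the feedback model, the objective, and the assumption of a known order. Their analysis requires independent attractions, as do those of cascading bandits (Kveton et al., 2015; Vial et al., 2022). Wang et al. (2026) extend DCM bandits to several players. TopRank (Lattimore et al., 2018) covers many click models, but assumes that sorting by attraction is optimal.

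Ranked bandits (Radlinski et al., 2008; see also Streeter & Golovin, 2008) allow arbitrary users and have regret $\tilde O(K\sqrt{Ln})$ at ratio $1-1/\mathrm e$. Pasteris et al. (2024) obtain $\tilde O(\sqrt{KLn})$ at this ratio for a class that contains the case $v\equiv1$. Theorem 1 matches their rate at $\gamma=1$. For fixed $\gamma<1$, it improves both the ratio and the dependence on $K$. Nikolaou & Terzi (2026) is a recent study of submodular maximization with bandit feedback.

The ratio $\alpha(\gamma)$ and its offline hardness are due to Barman et al. (2021), and Theorem 3(a) is a direct consequence of their result. Combining a concave relaxation with negatively dependent rounding is a known technique, which Si Salem et al. (2024) use online. Harvey et al. (2020) exceed $1-1/\mathrm e$ under full information when the curvature is below one. The curvature of our reward can be $1-(1-\gamma)^{L-1}$, so that improvement vanishes as $L$ grows. We know of no earlier algorithm that attains $\alpha(\gamma)$ from clicks for $\gamma<1$.

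Several components of our algorithms are borrowed. Capped exponential weights appear in Uchiya et al. (2010). The inclusion probabilities in Lemma 2 are the theorem of Sampford (1967), and Brändén & Jonasson (2012) proved that his design is negatively dependent. Goemans (2015) used sorting networks to describe the permutahedron, and Rahmanian et al. (2018) used them to learn permutations with linear losses. The negative dependence of random exchanges is due to Borcea et al. (2009).

## 6. Conclusions

We study learning to rank with multiple clicks and hidden satisfaction, with no assumption on the preferences of users. The best efficiently attainable ratio is $(1-\mathrm e^{-\gamma})/\gamma$, and it can be reached from clicks and the order of the termination probabilities.

Several questions remain open. Our ratio is tight when all positions terminate with probability $\gamma$, and may be improvable when only a few do. We do not know if the rate of Theorem 1 is attainable from the order alone. It would also be useful to have a single algorithm that keeps our guarantee and finds the exact optimum when attractions are independent.

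## References

- Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.
- Batcher, K. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.
- Borcea, J., Brändén, P., and Liggett, T. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.
- Brändén, P. and Jonasson, J. Negative dependence in sampling. *Scand. J. Statist.*, 39, 2012.
- Choe, Y., Oxley, J., Sokal, A., and Wagner, D. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.*, 32, 2004.
- Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 45, 1998.
- Goemans, M. Smallest compact formulation for the permutahedron. *Math. Program.*, 153, 2015.
- Guo, F., Liu, C., and Wang, Y. Efficient multiple-click models in web search. *WSDM*, 2009.
- Harvey, N., Liaw, C., and Soma, T. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.
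- Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
- Katariya, S., Kveton, B., Szepesvári, C., and Wen, Z. DCM bandits: Learning to rank with multiple clicks. *ICML*, 2016.
- Kveton, B., Szepesvári, C., Wen, Z., and Ashkan, A. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- Nikolaou, I. and Terzi, E. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
- Pasteris, S., Rumi, A., Vitale, F., and Cesa-Bianchi, N. Sum-max submodular bandits. *AISTATS*, 2024.
- Radlinski, F., Kleinberg, R., and Joachims, T. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.
- Rahmanian, H., Helmbold, D., and Vishwanathan, S. Online learning of combinatorial objects via extended formulation. *ALT*, 2018.
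- Sampford, M. On sampling without replacement with unequal probabilities of selection. *Biometrika*, 54, 1967.
- Si Salem, T., Özcan, G., Nikolaou, I., Terzi, E., and Ioannidis, S. Online submodular maximization via online convex optimization. *AAAI*, 2024.
- Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
- Uchiya, T., Nakamura, A., and Kudo, M. Algorithms for adversarial bandit problems with multiple plays. *ALT*, 2010.
- Vial, D., Sanghavi, S., Shakkottai, S., and Srikant, R. Minimax regret for cascading bandits. *NeurIPS*, 2022.
- Wang, A., Shih, C., and Chang, W. DCM bandits: Multiplayer information asymmetric cascading bandits for multiple clicks. arXiv:2608.11873, 2026.

## A. Proofs

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A random vector $\xi\in\{0,1\}^L$ is *strongly Rayleigh* if $\mathbb E\prod_iz_i^{\xi_i}$ is stable. We use two groups of known facts.

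**(S1)** Elementary symmetric polynomials are stable. Unless the result is zero, stability is preserved by positive scaling of variables, differentiation in a nonnegative direction, substitution of real numbers, and identification of variables (Choe et al., 2004; Borcea et al., 2009).

**(S2)** Vectors with independent entries are strongly Rayleigh. The property is preserved when two coordinates are exchanged with a fixed probability, independently of the vector. It implies negative association: increasing functions of disjoint sets of coordinates have nonpositive covariance (Borcea et al., 2009, Theorems 4.20 and 4.9).

We omit the index $t$ when it is fixed.

### Proof of Lemma 1

The function $F$ is concave on $[0,K]$, with $F(0)=0$ and $F(u)\le u$. So $\alpha_K(\gamma)\le1$, and $F(z)\ge\alpha_K(\gamma)z$ on $[0,\gamma]$. Let $z_k=v(k)w_t(a^*_k)$. Since $0\le1-u_t/K\le\prod_k(1-z_k/K)$,
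$$F(u_t)\ge1-\prod_k(1-F(z_k))\ge1-\prod_k(1-\alpha_K(\gamma)z_k)\ge\alpha_K(\gamma)f(A^*,w_t,v).$$
The last step holds because $r\mapsto1-\prod_k(1-rz_k)$ is concave on $[0,1]$ and vanishes at zero. Together with $F(su_t)\ge sF(u_t)$, this proves the first claim.

Finally, $(1-\gamma/K)^K\le\exp(-\gamma-\gamma^2/(2K))$, and $1-\mathrm e^{-z}\ge3z/4$ on $[0,1/2]$. Hence $\gamma(\alpha_K(\gamma)-\alpha(\gamma))\ge3\gamma^2/(8\mathrm eK)\ge\gamma^2/(8K)$. ∎

### Proof of Lemma 2

Let $C$ be the normalizing constant of the design. A set $S$ of size $K$ is drawn with probability $P(S)=\omega^S\sigma_S/C$. Note also that $\sigma_S=\sum_{j\notin S}x(j)$.

Fix $e$. Let $S^e=B\cup\{e\}$ if $e\notin B$, and $S^e=B\cup\{i\}$ otherwise. For a fixed set $S\ni e$ and $j\in S\setminus\{e\}$,
$$\mathbb P(S^e=S,\ B=S\setminus\{j\})=\frac{x(j)\,\omega^{S\setminus\{j\}}}C=\beta_S(j)P(S),$$
$$\mathbb P(S^e=S,\ B=S\setminus\{e\})=\frac{(\sigma_S+x(e))\,\omega^{S\setminus\{e\}}}C=\Bigl(\frac{1-x(e)}{x(e)}+\beta_S(e)\Bigr)P(S).$$
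Adding these gives $\mathbb P(S^e=S)=P(S)/x(e)$. Summing over $S\ni e$ gives the inclusion probability $x(e)$. Weighting the two displays by $h(B)$ before summing gives (6).

It remains to prove diversity. Let $N=|B\cap W|$, and let $s_j$ be the $j$-th elementary symmetric polynomial. We have
$$\mathbb E\prod_{j\in B}z_j=\frac1C\sum_{i\in E}(1-x(i))\frac{\partial}{\partial z_i}s_K\bigl(\omega(1)z_1,\dots,\omega(L)z_L\bigr).$$
By (S1), $\mathbb Ez^N$ has only real roots. It has nonnegative coefficients and degree at most $K-1$, so it equals $\prod_{l=1}^{K-1}(1-r_l+r_lz)$ for some $r_l\in[0,1]$ with $\sum_lr_l=\mathbb EN$. Then $q=\prod_l(1-\gamma r_l)$, and the AM–GM inequality gives (4).

For $V\subseteq E$, draw a $j$-subset $J$ of $V$ with probability proportional to $\omega^J$, and let $h_V(j)=\mathbb E\sum_{a\in V\setminus J}x(a)$. The odds that $a\notin J$ are
$$\frac{s_j(\omega|_{V\setminus\{a\}})}{\omega(a)\,s_{j-1}(\omega|_{V\setminus\{a\}})}.$$
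By Newton's inequalities, they are nonincreasing in $j$, and hence so is $h_V$. From the definition of the design,
$$\mathbb P(w(i)=1\mid N=j)=\frac{h_W(j)}{h_W(j)+h_{E\setminus W}(K-1-j)}.$$
This is nonincreasing in $j$, as is $(1-\gamma)^j$. Two nonincreasing functions of $N$ have nonnegative covariance, which proves (5). ∎

### Proof of Lemma 3

The bracket in (2) is a convex combination of numbers that are at most one, so $Z_k\le1$. Also, $K/m\le\kappa$ and $x(e)\ge\varepsilon K/L$. Hence $\eta\hat g(e)\le1/2$. The other claims are trivial if $w(e)=0$, so let $w(e)=1$.

*Mean.* Condition on the recommended list, with $a_k=e$ and $k>K-m$. Let $N=|S\cap W|$, and let $N_l$ count the attractive items after position $l$. For $l\ge k$, we have $\mathbb P(c(l)=1)=(1-\gamma)^{N-1-N_l}$ if $a_l$ is attractive.

Given $c(l)=1$, the number $J$ of later clicks satisfies $\mathbb P(J\ge j)=(1-\gamma)^j$ for $j\le N_l$, and $J\le N_l$. So $\mathbb E[U_l\mid c(l)=1]=(1-\gamma)^{N_l}$. For every $l\in[K]$, we also have $c(k)c(l)=w(a_l)\,c(\max\{k,l\})$. Therefore,
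$$\mathbb EZ_k=b_S(1-\gamma)^{N-1},\qquad b_S=1-\gamma x(e)+\gamma x(e)\sum_{j\in S}\beta_S(j)w(j)\in[0,1].$$
This is the integrand of (6) for $h(B)=(1-\gamma)^{|B\cap W|}$. Since the order is uniform, $\mathbb E[Z_k\mid a_k=e]=q$ and $\mathbb P(a_k=e)=x(e)/K$. It follows that $\mathbb E\hat g(e)=q$ and
$$x(e)\,\mathbb E\hat g(e)^2\le\frac Km\max_{k>K-m}\mathbb E[Z_k^2\mid a_k=e].$$

*Second moment.* If $\kappa=K$, then $m=1$ and $Z_K\in[0,1]$, and we are done. Otherwise, $\gamma<1$. Given the list and $c(l)=1$, we have $\mathbb EJ^2\le2(1-\gamma)/\gamma^2$, and so $\mathbb EU_l^2\le3/(1-\gamma)$. By convexity and $N_{\max\{k,l\}}\le N_k$, given the list,
$$\mathbb EZ_k^2\le\frac{3}{1-\gamma}\,b_S(1-\gamma)^{N-1-N_k}.$$

Now condition only on $S$ and $a_k=e$. The other $N-1$ attractive items occupy a uniform subset of the remaining positions, and at most a $(1-\gamma)/\ell$ fraction of these positions follow $k$. The expectation of a convex function of the sample sum can only grow if we sample with replacement (Hoeffding, 1963, Theorem 4). Thus
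$$\mathbb E(1-\gamma)^{N-1-N_k}\le\bigl((1-\gamma)(1+\gamma/\ell)\bigr)^{N-1}.$$
If $\gamma(N-1)\le2\ell$, this is at most $\mathrm e^2(1-\gamma)^{N-1}$. Otherwise, since $\ell\ge2$, it is at most $\exp(-\gamma(N-1)/2)\le1/n$.

Averaging over $S$ gives $\mathbb E[Z_k^2\mid a_k=e]\le3(\mathrm e^2q+1/n)/(1-\gamma)$. The claim follows from $K/m\le2\ell/(1-\gamma)$ and $6\mathrm e^2<45$. ∎

### Proof of Lemma 4

Call the sum over time of the values on a wire, at a given layer, its *total*. Consider one comparator. In each step, the sum of its weights is multiplied by $1+\eta z$, where $z$ is its upper output. So the logarithm of the final sum is at most $\log2$ plus $\eta$ times the upper output total.

This logarithm is also at least $\eta(1-\eta)$ times either input total, because $\log(1+\eta z)\ge\eta(1-\eta)z$ on $[0,1]$. Hence the upper output total is at least $1-\eta$ times either input total, minus $1/\eta$.

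Fix $i\le K$ and mark the input wires of $a^*_{\pi(1)},\dots,a^*_{\pi(i)}$. Move the marks as the ordinary sorting network would move ones among zeros. A comparator with two marks preserves the sum of the marked totals. A comparator with one mark sends it to its upper wire. So each layer turns a marked sum $M$ into at least $(1-\eta)M-i/\eta$.

The marks end on wires $1,\dots,i$. Since $\eta=\varepsilon/D$, the totals of these output wires sum to at least
$$(1-\varepsilon)\sum_t\sum_{j\le i}G_t(a^*_{\pi(j)})-\frac{iD^2}\varepsilon.$$
The exchanges are independent, so the value on output wire $j$ at time $t$ is $\sum_eG_t(e)\,\mathbb P_t(a_{\pi(j)}=e)$. We multiply the bound by $v(\pi(i))-v(\pi(i+1))\ge0$, where $v(\pi(K+1))=0$, and sum over $i$. ∎

### Proof of Lemma 5

The vector that indicates which wires carry attractive items is deterministic at the input. By (S2), it is negatively associated at the output. This gives (5). It also gives $q\le\prod_{k<K}(1-v(k)\mathbb Ew(a_k))$, and then (4) follows from the AM–GM inequality. So the list is diverse.

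Next, put an independent Bernoulli bit with mean $v(\pi(i))$ on each output wire $i\le K$, and zeros on the other wires. Carry these bits backward through the same exchanges, and let $\xi(e)$ be the bit that arrives at input $e$. Then $\mathbb E\xi(e)=y(e)$, and $\phi$ is the probability that $\xi(e)=1$ for some $e\in W$. By (S2), $\xi$ is negatively associated. Bonferroni's inequality gives
$$\lambda-\phi\le\sum_{\{a,b\}\subseteq W,\ a\ne b}y(a)y(b)\le\lambda\zeta,\tag{7}$$
because every pair contains an item other than the most exposed one.

Consider the affine function $\psi(z)=F(u)-\phi-z(u-\lambda)$. Its slope is at most $\lambda$. We have $\psi(q)\le0$ by Proposition 1, and $\psi(1)\le\lambda\zeta$ by (7) and $F(u)\le u$. Our assumption implies that $\hat q\in[q,1]$.

If $\zeta\le\tau$, then $\lambda\le2\phi$ by (7), and so $\psi(\hat q)\le\tau\lambda\le2\tau\phi$. If $\zeta>\tau$, then $\lambda\le\zeta+\gamma\le(1+\gamma/\tau)\zeta$, and so $\psi(\hat q)\le\lambda(\hat q-q)\le(1+\gamma/\tau)H$. ∎

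### Proof of Lemma 6

Each pair $(k,j)$ is tested with probability $\chi=\varepsilon/(K(K-1))$.

*Step 1: the mean of a test.* Condition on everything before the coin toss, with $a=a_k\ne b$. Let $r$ be the probability of reaching position $k$ in the modified list. It does not depend on the coin.

On heads, $\mathbb EX=\mathbb EY=r\,w(b)$. On tails, $\mathbb EX=-r(1-v(k)w(a))w(b)$ and $\mathbb EY=-r(1-w(a))w(b)$. Averaging over the coin gives $\mathbb EY=r\,w(a)w(b)/2$ and $\mathbb EX=v(k)\mathbb EY$. Therefore,
$$\mu_t(k,j):=\mathbb E_tY_t(k,j)\in[0,1],\qquad\mathbb E_t[X_t(k,j)-v(k)Y_t(k,j)]=0.$$

Let $C_t(k)=\mathbb E_t[w_t(a_k)\prod_{i<k}(1-v(i)w_t(a_i))]$ be the probability of a click at position $k$ of the unmodified list. If $b$ is attractive, replacing it above position $k$ by another item cannot decrease the probability of reaching $k$. Moreover, $A'$ is independent of $A$, and $\sum_jv(j)\mathbb P_t(a'_j\in W_t\setminus\{a\})\ge\zeta_t$ for every fixed item $a$. Hence
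$$\sum_jv(j)\mu_t(k,j)\ge\frac\chi2\,\zeta_tC_t(k).\tag{8}$$

*Step 2: concentration.* Fix $(k,j)$, and let $Q_t$ be either $Y_t$ or $X_t-v(k)Y_t$. In both cases, $|Q_t|\le|X_t|\in\{0,1\}$. For $|\theta|\le1/2$, we have $\exp(\theta Q_t-\theta^2Q_t^2)\le1+\theta Q_t$. So
$$\exp\Bigl(\theta\sum_{s\le t}(Q_s-\mathbb E_sQ_s)-\theta^2T_t\Bigr)$$
is a supermartingale. We apply Ville's inequality with $\theta=\pm\frac12\sqrt{\ell/(T+\ell)}$ for each $T\in\{0,\dots,n\}$. Except with probability $2(n+1)\mathrm e^{-\ell}$,
$$\Bigl|\sum_{s\le t}(Q_s-\mathbb E_sQ_s)\Bigr|\le\Delta_t:=3\sqrt{\ell(T_t+\ell)}\quad\text{for all }t\le n.$$

Let $\mathcal E$ be the event that this holds for both choices of $Q$ and all pairs. It fails with probability at most $4K^2(n+1)\mathrm e^{-\ell}\le1/(2Kn)$. On $\mathcal E$, the value $z=v(k)$ satisfies (3), so $\delta_t(k):=v(k)-\hat v_t(k)\ge0$.

*Step 3: the cumulative error.* On $\mathcal E$, both $v(k)$ and $\hat v_t(k)$ satisfy (3), so $\delta_t(k)\,|\sum_{s<t}Y_s|\le2\Delta_n$. Also, $\sum_{s<t}\mu_s\le\sum_{s<t}Y_s+\Delta_n$. Since $\delta_t(k)\le1$ and $\mu_t\le1$,
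$$\delta_t(k)\Bigl(1+\sum_{s\le t}\mu_s\Bigr)\le3\Delta_n+2\le4\Delta_n.$$
We have $\sum_t\mu_t/(1+\sum_{s\le t}\mu_s)\le\log(1+n)\le\ell$, and so
$$\sum_t\delta_t(k)\mu_t(k,j)\le12\ell^{3/2}\sqrt{T_n(k,j)+\ell}.\tag{9}$$

Replacing the factors of $\hat q_t$ by those of $q_t$ one at a time, from the first position on, gives $\hat q_t-q_t\le\sum_{k<K}\delta_t(k)C_t(k)$. By (8) and (9), on $\mathcal E$,
$$\sum_tH_t\le\frac{24\ell^{3/2}}\chi\sum_{k,j}v(j)\sqrt{T_n(k,j)+\ell}.$$

Finally, $X_t(k,j)\ne0$ requires a click on $b=a'_j$. Since $v(j)\mathbb E_tw_t(a'_j)\le\phi_t$, we get $v(j)\mathbb ET_n(k,j)\le\chi\Phi$. By Jensen's inequality, each term of the last sum has expectation at most $\sqrt{\gamma\chi\Phi}+\sqrt\ell$. There are at most $K^2$ terms and $1/\chi\le K^2/\varepsilon$, which proves the claim. ∎
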